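\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Rate of Asymptotic Regularity of the
Krasnosel'ski\u{\i}--Mann Iteration in CAT(0) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
For a nonexpansive self-map of a bounded convex subset $K$ of a $CAT(0)$ space,
the $n$-th Krasnosel'ski\u{\i}--Mann iterate has residual at most
$\diam(K)/\sqrt{\pi\sum_{i\le n}\lambda_i(1-\lambda_i)}$.
Foglia and Colao obtained this bound by reducing it to an inequality of
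Cominetti, Soto and Vaisman, whose proof is the difficult part.
We give a self-contained proof in two short steps. An induction bounds the
distances between iterates by the expected sign of a difference of two sums of
Bernoulli variables, and a Fourier integral compares the resulting bound with a
Gaussian integral. The same proof applies in normed spaces.

\medskip
\noindent\textbf{Keywords:} Hadamard Spaces, Nonexpansive Mappings,
Krasnosel'ski\u{\i}--Mann Iterates, Asymptotic Regularity, Sums of Bernoulli
Variables.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):}
47H09, 47H10, 47J26, 60G50.

\section{Introduction}

Minimizing a convex function on a hyperbolic space, or on any Hadamard space,
amounts to finding a fixed point of a nonexpansive mapping, namely its
resolvent~\cite{bacak}. A basic method for approximating a fixed point of such a
mapping $T$ is the Krasnosel'ski\u{\i}--Mann (KM) iteration, and its progress is
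measured by the residual $d(x_n,Tx_n)$.

The main result of Foglia and Colao~\cite[Theorem~4.1]{FC} states that this
residual obeys, in complete $CAT(0)$ spaces, the bound that Cominetti, Soto and
Vaisman~\cite{CSV} proved in normed spaces. Their argument carries a recursive
estimate over to the metric setting and then quotes from~\cite{CSV} the
inequality that controls the recursion. That inequality takes up most
of~\cite{CSV}, whose authors raise the question of finding a simpler proof.

This note replaces both parts of the argument. The idea is to estimate
$d(x_m,x_n)$ and $d(x_m,Tx_n)$ together. The two families satisfy a pair of
two-term inequalities, and the corresponding equations have an explicit
solution. Apart from the convexity of the metric, we use only the orthogonality
of the functions $e^{ikt}$, the inequality $1-a\le e^{-a}$ and the value of the
Gaussian integral.

Section~\ref{sec:prelim} recalls the one geometric fact that is needed.
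Section~\ref{sec:km} describes the iteration and the earlier proofs.
The theorem is stated and proved in Section~\ref{sec:main}, and
Section~\ref{sec:conclusion} closes with a question that the method leaves open.

\section{Preliminaries}
\label{sec:prelim}

Our reference for metric geometry is~\cite{BH}.

\begin{definition}
A geodesic metric space $(X,d)$ is a $CAT(0)$ space if the distance between any
two points of a geodesic triangle is at most the distance between the
corresponding points of a Euclidean triangle with the same side lengths.
\end{definition}

Two points $x,y$ of such a space are joined by a unique geodesic segment. For
$t\in[0,1]$, we write $(1-t)x\oplus ty$ for the point of this segment at
distance $t\,d(x,y)$ from $x$. Comparison with a Euclidean triangle
$\bar w,\bar x,\bar y$ gives, for every $w\in X$,
\begin{equation}\label{eq:convex}
d\bigl(w,(1-t)x\oplus ty\bigr)
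\le\|\bar w-(1-t)\bar x-t\bar y\|
\le(1-t)\,d(w,x)+t\,d(w,y).
\end{equation}

\begin{definition}
A set $K\subset X$ is convex if it contains the segment joining any two of its
points. A mapping $T:K\to K$ is nonexpansive if $d(Tx,Ty)\le d(x,y)$ for all
$x,y\in K$.
\end{definition}

Throughout, $\sgn$ is the sign function, with $\sgn(0)=0$.

\section{The Krasnosel'ski\u{\i}--Mann iterative method}
\label{sec:km}

Let $K$ be convex and let $T:K\to K$ be nonexpansive. Given $x_0\in K$ and step
sizes $(\lambda_n)_{n\ge1}\subset(0,1)$, the KM iteration~\cite{Kras,Mann} is
\begin{equation}\label{eq:km}
x_n=(1-\lambda_n)x_{n-1}\oplus\lambda_nTx_{n-1},\qquad n\ge1.
\end{equation}
We set
\[
\tau_n:=\sum_{j=1}^n\lambda_j(1-\lambda_j).
\]
For bounded $K$, and under suitable conditions on the steps, the residual was
shown to tend to zero by Ishikawa~\cite{Ishikawa} in Banach spaces and by Goebel
and Kirk~\cite{GK} in metric spaces of hyperbolic type.

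\subsection{Rate of asymptotic regularity}

In normed spaces, Baillon and Bruck~\cite{BB} conjectured a bound of the form
$\kappa\diam(K)/\sqrt{\tau_n}$ and proved it, with computer assistance, for
constant steps and $\kappa=1/\sqrt\pi$. For linear maps, Baillon, Cominetti and
Vaisman~\cite{BCV} treated variable steps by bounding the point probabilities of
sums of Bernoulli variables. The full conjecture was settled in~\cite{CSV},
again with $\kappa=1/\sqrt\pi$, and Bravo and Cominetti~\cite{BC} showed that
this constant is optimal in normed spaces. A more recent paper of Bravo and
Cominetti~\cite{BC2}, cited in~\cite{LWR}, analyses the iteration
combinatorially. Its text was not available to us, so our comparisons do not
cover it.

The proof in~\cite{CSV}, which is the closest earlier work, runs as follows.
With $\lambda_0:=1$ and $\pi^n_k:=\lambda_k\prod_{j=k+1}^n(1-\lambda_j)$, one
shows that $\|x_m-x_n\|\le c_{m,n}\diam(K)$, where
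\begin{equation}\label{eq:old}
c_{m,n}=\sum_{j=0}^m\sum_{k=m+1}^n\pi^m_j\pi^n_k\,c_{j-1,k-1},
\qquad c_{-1,n}=1.
\end{equation}
This is the step that~\cite{FC} extends to $CAT(0)$ spaces. It remains to prove
\begin{equation}\label{eq:hard}
\frac{c_{n,n+1}}{\lambda_{n+1}}\le\frac1{\sqrt{\pi\tau_n}}.
\end{equation}
The left side is interpreted, through a pursuit process, as the probability that
a random walk stays nonnegative, and is rewritten by means of a ballot formula.
An optimization over the step sizes then leaves two cases. The first is handled
with an identity for Catalan numbers and Euler's integral for the hypergeometric
function. The second requires a Hoeffding-type comparison with the Poisson law
and a monotonicity property of modified Bessel functions.

We keep from~\cite{CSV} the idea of attaching two independent Bernoulli
variables to each step. The rest of this scheme is not needed below.

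\section{Main result}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.1]{FC}}]\label{thm:main}
Let $K$ be a nonempty, closed, convex and bounded subset of a complete $CAT(0)$
space $(X,d)$, and let $T:K\to K$ be nonexpansive. For every $x_0\in K$ and
every sequence $(\lambda_n)\subset(0,1)$, the iterates \eqref{eq:km} satisfy
\[
d(x_n,Tx_n)\le\frac{\diam(K)}{\sqrt{\pi\sum_{i=1}^n\lambda_i(1-\lambda_i)}},
\qquad n\ge1.
\]
\end{theorem}

Put $D:=\diam(K)$. Let $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ be independent
$\{0,1\}$-valued random variables with $\Prob(\xi_j=1)=\Prob(\eta_j=1)=\lambda_j$.
For $0\le m\le n$, define
\[
S_{m,n}:=\sum_{j=1}^n\xi_j-\sum_{j=1}^m\eta_j,\qquad
u_{m,n}:=\E\sgn(S_{m,n}),\qquad
v_{m,n}:=\E\sgn(S_{m,n}+1).
\]

\begin{lemma}\label{lem:sign}
For all $0\le m\le n$,
\[
d(x_m,x_n)\le D\,u_{m,n}
\qquad\text{and}\qquad
d(x_m,Tx_n)\le D\,v_{m,n}.
\]
\end{lemma}

\begin{proof}
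We prove the two inequalities together by induction on $m+n$.

If $m=n$, the first one holds because $S_{n,n}$ is symmetric, so that
$u_{n,n}=0$. If $m<n$, we apply \eqref{eq:convex} to $x_n$ and use the induction
hypothesis for $(m,n-1)$:
\begin{align*}
d(x_m,x_n)&\le(1-\lambda_n)\,d(x_m,x_{n-1})+\lambda_n\,d(x_m,Tx_{n-1})\\
&\le D\bigl[(1-\lambda_n)\,u_{m,n-1}+\lambda_n\,v_{m,n-1}\bigr]=D\,u_{m,n}.
\end{align*}
The equality follows by conditioning on $\xi_n$ in $S_{m,n}=S_{m,n-1}+\xi_n$.

If $m=0$, the second one holds because $S_{0,n}\ge0$, so that $v_{0,n}=1$. If
$m\ge1$, we apply \eqref{eq:convex} to $x_m$ and use the nonexpansiveness of $T$
and the induction hypothesis for $(m-1,n)$:
\begin{align*}
d(x_m,Tx_n)&\le(1-\lambda_m)\,d(x_{m-1},Tx_n)+\lambda_m\,d(x_{m-1},x_n)\\
&\le D\bigl[(1-\lambda_m)\,v_{m-1,n}+\lambda_m\,u_{m-1,n}\bigr]=D\,v_{m,n}.
\end{align*}
The equality follows by conditioning on $\eta_m$ in $S_{m,n}=S_{m-1,n}-\eta_m$.
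\end{proof}

\begin{lemma}\label{lem:fourier}
For all $n\ge1$, we have $v_{n,n}\le1/\sqrt{\pi\tau_n}$.
\end{lemma}

\begin{proof}
Write $S:=S_{n,n}$. Since $S$ is integer-valued and $\E\sgn(S)=0$,
\[
v_{n,n}=\E\bigl[\sgn(S+1)-\sgn(S)\bigr]=\Prob(S=0)+\Prob(S=-1).
\]
By independence, the characteristic function of $S$ is
\[
\varphi(t):=\E\,e^{itS}
=\prod_{j=1}^n\bigl|1-\lambda_j+\lambda_je^{it}\bigr|^2
=\prod_{j=1}^n\Bigl(1-4\lambda_j(1-\lambda_j)\sin^2\tfrac t2\Bigr).
\]
The factors are nonnegative, so $1-a\le e^{-a}$ gives
$0\le\varphi(t)\le e^{-4\tau_n\sin^2(t/2)}$.
As $\varphi$ is an even trigonometric polynomial,
$\Prob(S=k)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)\cos(kt)\,dt$.
On $[-\pi,\pi]$ we have $1+\cos t=2\cos^2\frac t2\le2\cos\frac t2$, and the
substitution $s=\sin\frac t2$ yields
\[
v_{n,n}=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos t)\,\varphi(t)\,dt
\le\frac2\pi\int_{-1}^{1}e^{-4\tau_ns^2}\,ds
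\le\frac2\pi\sqrt{\frac{\pi}{4\tau_n}}
=\frac1{\sqrt{\pi\tau_n}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sign} with $m=n$ and Lemma~\ref{lem:fourier}, we have
$d(x_n,Tx_n)\le D\,v_{n,n}\le D/\sqrt{\pi\tau_n}$.
\end{proof}

The remarks below are not used in the proof.

\begin{remark}\label{rem:general}
The geometry entered only through the convexity inequality
$d(w,(1-t)x\oplus ty)\le(1-t)\,d(w,x)+t\,d(w,y)$. The proof is therefore valid in
every convex metric space in the sense of Takahashi~\cite{Takahashi}. In
particular, it also gives the theorem of~\cite{CSV} for normed spaces.
Completeness of $X$ and closedness of $K$ play no role, and the steps may lie in
$[0,1]$ provided that $\tau_n>0$. The diameter was used only for $m=0$, so it
may be replaced by $\max_{0\le k\le n}d(x_0,Tx_k)$.
\end{remark}

\begin{remark}
The numbers $u_{m,n}$ solve \eqref{eq:old}. Indeed, set $u_{-1,l}:=1$. Iterating
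the two equalities in the proof of Lemma~\ref{lem:sign} gives, for $m\le n$ and
$m\le l$,
\[
u_{m,n}=\sum_{k=m+1}^n\pi^n_k\,v_{m,k-1},\qquad
v_{m,l}=\sum_{j=0}^m\pi^m_j\,u_{j-1,l}.
\]
Hence $c_{m,n}=\E\sgn(S_{m,n})$ and $c_{n,n+1}/\lambda_{n+1}=v_{n,n}$. Thus
Lemma~\ref{lem:fourier} proves exactly the inequality \eqref{eq:hard} that is
quoted in~\cite{FC}. If no estimates are made in its proof, one obtains
\begin{equation}\label{eq:exact}
\frac{c_{n,n+1}}{\lambda_{n+1}}
=\frac2\pi\int_{-1}^1\sqrt{1-s^2}\,
\prod_{j=1}^n\bigl(1-4\lambda_j(1-\lambda_j)s^2\bigr)\,ds.
\end{equation}
For constant steps, this is the Euler integral in the proof
of~\cite[Proposition~8]{CSV}. Having it for arbitrary steps is what removes the
optimization over $(\lambda_j)$ and the resulting case distinction.
\end{remark}

\begin{remark}
The individual ingredients are classical. One-step inequalities between
$d(x_m,Tx_n)$ and $d(x_m,x_n)$ already appear in the argument of Goebel and
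Kirk~\cite{GK}. Using an odd function to meet the condition $u_{n,n}=0$ is a
form of the reflection principle~\cite[Chapter~III]{Feller}. The expression of
the ballot probability as a sum of two point probabilities is implicit
in~\cite[Section~4.2]{CSV}, and the bound on $\varphi$ is a standard device from
local limit theorems. Our contribution is to verify the closed form directly on
the iterates and to estimate it for all step sizes at once.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The bound $\diam(K)/\sqrt{\pi\tau_n}$ follows from one induction and one
integral. The factor $1/\sqrt{\tau_n}$ reflects the variance $2\tau_n$ of
$S_{n,n}$, and the constant $1/\sqrt\pi$ comes from the Gaussian integral. Since
this constant is optimal in normed spaces~\cite{BC}, no argument based only on
the convexity inequality of Remark~\ref{rem:general} can lower it. The extremal
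examples of~\cite{BC} lie in $\ell^\infty$, which is not a $CAT(0)$ space. It
would be interesting to determine the best constant under the $CAT(0)$
condition, a question that we have not addressed here.

\end{document}
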